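\documentclass[12pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}{Definition}

\newcommand{\Pos}{\mathrm{PosSLP}}
\newcommand{\PPos}{\mathsf{P}^{\mathrm{PosSLP}}}
\newcommand{\Win}{\textsc{Winner}}
\newcommand{\eps}{\varepsilon}

\title{Exact Surplus Transfers Make\\ Approval Voting and STV PosSLP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In $k,p$-approval voting, approval ballots are normalized in the
$\mathcal{L}^p$ norm and the $k$ highest totals win. We study the version in
which each winner keeps a quota of votes and passes on the surplus. Suppose the
arithmetic is exact and $k$ is part of the input. We prove that for every
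$p\in[1,\infty]$, deciding whether a given candidate wins is hard for $\PPos$,
the class of problems solvable in polynomial time when exact arithmetic has unit
cost. This holds even if nobody approves of more than two candidates. For
rational or infinite $p$, the problem is complete for this class. We also prove
completeness for three established rules: the single transferable vote (STV)
with weighted inclusive Gregory transfers, the Enestr\"om--Phragm\'en method,
and the expanding approvals rule with the Hare quota and uniform reweighting.
For Meek's method we prove hardness. Thus, a polynomial-time algorithm for the
exact winners of any of these rules would solve the sum of square roots problem
in polynomial time. The results do not apply to counts that round each transfer.

\section{Introduction}

In \cite{Nathan}, Nathan introduces $k,p$-approval voting, where a ballot $b$
gives $|b|^{-1/p}$ points to each candidate on it. That paper examines these
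rules through axioms, utility and likelihood maximization, and distances. It
closes by pointing to instant runoff versions. Here, we look at another common
justification for a rule, which is that its winners are easy to find.

The normalization gives us a reason to check this. When $p=2$, comparing two
scores means comparing two sums of square roots, and no polynomial-time
algorithm is known for that task. So, a count can use few arithmetic operations
without being known to be efficient.

For committees, the usual form of an instant runoff is a transferable count.
Weak candidates are eliminated, and a candidate who reaches a quota is elected
and passes on the surplus. It turns out that the transfers are a greater
obstacle than the radicals. They can simulate any arithmetic computation, even
when $p=1$ or $p=\infty$ and every number in the count is rational. They can do
so in ordinary STV as well.

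To say this precisely, we use the problem $\Pos$ of \cite{ABKM}: given a list of
additions, subtractions, and multiplications starting from $1$, decide whether
the result is positive. The class $\PPos$ captures polynomial time on a machine
that performs exact arithmetic and comparisons at unit cost. We write \Win{} for
the problem of deciding whether a given candidate is elected. The rules are
defined in section 2.

\begin{thm}\label{thm:main}
Suppose that arithmetic is exact, the committee size is part of the input, and
ballots are listed one per voter. Then \Win{} is $\PPos$-hard under
polynomial-time many-one reductions for each of the following:
\begin{enumerate}
\item[(a)] transferable $k,p$-approval voting for any fixed $p\in[1,\infty]$,
and the Enestr\"om--Phragm\'en method, even if every ballot has at most two
candidates;
\item[(b)] STV with weighted inclusive Gregory transfers;
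\item[(c)] the expanding approvals rule with the Hare quota and uniform
reweighting; and
\item[(d)] Meek's method with the exact Droop quota.
\end{enumerate}
In (a) and (b), the quota may be Hare, Droop, or exact Droop. In (b)--(d), the
ballots are complete strict rankings. Moreover, \Win{} is $\PPos$-complete in
(a), (b), and (c), provided in (a) that $p$ is rational or infinite.
\end{thm}

The established rules in (a)--(c) need only polynomially many arithmetic
operations, and they are generally treated as efficient. For instance,
polynomial running time is one of the stated merits of the expanding approvals
rule \cite{AzizLee}. Theorem \ref{thm:main} shows that turning such an operation
count into a bound on bit operations, by any algorithm, is equivalent to putting
$\Pos$ in $\mathsf{P}$. As far as we know, $\Pos$ has not even been placed in
the polynomial hierarchy.

The closest earlier results on STV concern a single winner, so there are no
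surpluses. That problem is $\mathsf{P}$-complete with fixed tie-breaking
\cite{Csar}. It is $\mathsf{NP}$-complete if we ask whether \emph{some} way of
breaking ties elects the candidate \cite{CRX}. In our reductions, tie-breaking
has no effect on the outcome. Sums of square roots have also been noticed as an
obstacle in spatial models of elections \cite{Cleveland}. We know of no earlier
$\Pos$-hardness result for the rules above.

Section 2 defines the rules. Section 3 proves the upper bounds and treats the
original one-round rule. Section 4 contains the main construction, a network of
surplus transfers that evaluates an arithmetic program. Section 5 builds this
network out of ballots, and section 6 lists what remains open.

\section{Definitions and Notation}

There are $n$ candidates, $m$ voters, and $k\le n$ seats. We read $j^{1/p}$ as
$1$ when $p=\infty$. The \textbf{Hare}, \textbf{Droop}, and \textbf{exact Droop}
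quotas are, respectively,
$$\frac{m}{k},\qquad \left\lfloor\frac{m}{k+1}\right\rfloor+1,\qquad\text{and}
\qquad\frac{m}{k+1}.$$

\begin{definition}\label{def:count}
A \textbf{transferable count} with quota $q$ gives each voter $i$ a weight
$w_i$, initially $1$. A candidate is \textbf{remaining} until elected or
eliminated. Each voter has a \textbf{current ballot} $b_i$, which is a set of
remaining candidates. The \textbf{score} of a remaining candidate is
$$s(c)=\sum_{i\,:\,c\in b_i}\frac{w_i}{|b_i|^{1/p}}.$$
Until $k$ candidates are elected, we perform the first step below that applies.
\begin{enumerate}
\item If there are exactly as many remaining candidates as vacant seats, elect
them all.
\item If the highest score $S$ is at least $q$, elect a candidate $c$ with that
score. For each voter with $c\in b_i$, multiply $w_i$ by
$1-q/(S|b_i|^{1/p})$, using the ballot as it was just before $c$ was elected.
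\item Eliminate a candidate with the lowest score.
\end{enumerate}
\end{definition}

In step 2, the winner keeps the fraction $q/S$ of each contribution. So, the
total weight drops by exactly $q$.

\begin{definition}
We obtain three rules from this count.
\begin{itemize}
\item In \textbf{transferable $k,p$-approval voting}, voters submit approval
ballots, and $b_i$ consists of the remaining candidates that $i$ approves of.
\item The \textbf{Enestr\"om--Phragm\'en method} \cite{Camps} is the case
$p=\infty$ with one change. Step 3 elects a candidate with the highest score and
sets the weights of that candidate's supporters to zero.
\item In \textbf{STV with weighted inclusive Gregory transfers}, or just
\textbf{STV}, voters submit rankings, and $b_i$ contains only the highest-ranked
remaining candidate. Here, $p$ plays no role.
\end{itemize}
\end{definition}

The scores for $p=1$ and $p=\infty$ correspond to the two treatments of
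indifference in runoff elections that are compared in \cite{DP}.

\begin{example}
Let $k=2$. Take four ballots $\{c_1\}$, four ballots $\{c_1,c_2\}$, and two
ballots $\{c_3\}$, so the Hare quota is $5$. Candidate $c_1$ is elected first,
and the second seat depends on $p$.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$p$ & $s(c_1)$ & $s(c_2)$ after the transfer & $s(c_3)$ & Committee\\
\hline\hline
$1$ & $6$ & $7/3$ & $2$ & $\{c_1,c_2\}$\\
$\infty$ & $8$ & $3/2$ & $2$ & $\{c_1,c_3\}$
\end{tabular}
\end{center}
\end{example}

The last two rules also take complete strict rankings.

\begin{definition}
In \textbf{Meek's method} \cite{HWW}, $q=m/(k+1)$ and each candidate has a
\textbf{keep factor}. This is $1$ for remaining candidates and $0$ for
eliminated ones. One unit of weight travels down each ranking, and each
candidate retains the fraction of what arrives given by the keep factor. Before
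every round, the keep factors of the elected candidates are set so that each
retains exactly $q$. The retained totals then serve as the scores for electing
and eliminating as in Definition \ref{def:count}, with no other reweighting.
\end{definition}

\begin{definition}
The \textbf{expanding approvals rule} \cite{AzizLee}, with the Hare quota and
uniform reweighting, starts with unit weights and runs in stages
$j=1,2,\dots$. In stage $j$, the support of a candidate is the total weight of
the voters who place that candidate in their first $j$ positions. While some
unelected candidate has support $S\ge m/k$, we elect one and multiply its
supporters' weights by $1-(m/k)/S$. We stop when $k$ candidates are elected.
\end{definition}

An instance of \Win{} consists of the ballots, $k$, a priority order for
breaking ties, and the candidate in question. Since the ballots are listed one
by one, the input contains no large numbers.

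\begin{definition}
A \textbf{straight-line program}, or just a \textbf{program}, of length $s$ is a
list of $s$ instructions. Each adds, subtracts, or multiplies two values chosen
from the constant $1$, the inputs (if any), and the earlier results. The last
result is the output. The problem $\Pos$ asks whether a program with no inputs
has a positive output. The class $\PPos$ consists of the languages decidable in
polynomial time with an oracle for $\Pos$.
\end{definition}

We can always remove divisions by nonzero numbers from a program. We carry
numerators and denominators separately, and note that $x/y$ has the sign of $xy$.

\section{Upper Bounds for Exact Counts}

\subsection{Prior Results}

The \textbf{sum of square roots problem} asks whether $\sum_i\sqrt{d_i}\ge t$,
for positive integers $d_i$ and $t$ written in binary. Whether it lies in
$\mathsf{NP}$ has been open since the work of \cite{GGJ} on the Euclidean
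traveling salesman problem. We use two known facts.
\begin{itemize}
\item The sum of square roots problem is in $\PPos$, as is its version with
$\le$ in place of $\ge$ (\cite{Tiwari}, \cite{ABKM}).
\item Every linear threshold function of $r$ bits with real weights can be
written with integer weights and an integer threshold of $O(r\log r)$ bits each
(\cite{Muroga}).
\end{itemize}

We also need an elementary estimate.

\begin{lemma}\label{lem:perturb}
Run a program of length $s$ on two complex input vectors. Suppose all entries
have modulus at most $H\ge1$, and corresponding entries differ by at most
$\eps$. Let $M=(2H)^{2^s}$. Then the outputs have modulus at most $M$ and differ
by at most $\eps M$.
\end{lemma}

\begin{proof}
Let $M_0=H$ and $M_{i+1}=2M_i^2$. By induction, after $i$ instructions all
values have modulus at most $M_i$, and corresponding values differ by at most
$\eps M_i$. Finally, $2M_s=M$.
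\end{proof}

\subsection{Transferable Counts}

\begin{thm}\label{thm:upper}
\Win{} is in $\PPos$ for the rules in Theorem \ref{thm:main}(a)--(c), provided
that $p$ is rational or infinite.
\end{thm}

\begin{proof}
Each count makes polynomially many arithmetic operations and comparisons,
starting from $1$ and the numbers $\alpha_j=j^{1/p}$ for $j\le n$. We record the
operations without evaluating them. It is then enough to decide whether $X>0$,
where $X$ is the output of a program of polynomial length $s$ on the inputs
$\alpha_j$. If the $\alpha_j$ are integers or are not used, this is an oracle
query.

Otherwise, write $p=u/v$ with integers $u>v\ge1$, and let $M=(4n)^{2^s}$. The
number $X$ is an algebraic integer of degree at most $u^n$. All conjugates of
the $\alpha_j$ have modulus at most $n$, so by Lemma \ref{lem:perturb} all
conjugates of $X$ have modulus at most $M$. Their product is an integer. Hence
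either $X=0$ or $|X|\ge\delta$, where $\delta=M^{-u^n}$.

By bisection, find a rational $x_0\in[\alpha_j,\alpha_j+1/(2u)]$. Apply Newton's
method to $f(x)=x^u-j^v$. The iterates $x_t$ decrease to $\alpha_j$. For some
$\zeta\in[\alpha_j,x_t]$, the errors satisfy
$$e_{t+1}=\frac{f''(\zeta)}{2f'(x_t)}\,e_t^2\le ue_t^2,$$
so $e_t\le2^{-2^t}$. Thus, polynomially many steps approximate each $\alpha_j$
to within $\delta/(3M)$. Substituting these approximations gives a rational
$\tilde X$ with $|\tilde X-X|\le\delta/3$, by Lemma \ref{lem:perturb}. So, $X>0$
if and only if $\tilde X>\delta/2$. This is an oracle query, since repeated
squaring gives a short program for $1/\delta$.
\end{proof}

This is the standard argument of \cite{Tiwari} and \cite{ABKM}. Next, we show
that a sequence of adaptive oracle queries can be replaced by a single one. The
tool is the classical scaled Newton iteration for the sign function
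(\cite[Chapter 5]{Higham}), and the statement may be folklore.

\begin{lemma}\label{lem:manyone}
Every language in $\PPos$ has a polynomial-time many-one reduction to $\Pos$.
\end{lemma}

\begin{proof}
Given an input word, unroll the oracle machine into a Boolean circuit of
polynomial size with constant inputs, NAND gates, and oracle gates. We pad every
query to a fixed length $s$ by multiplications by $1$. We encode a query by bits
$y_{t,i,j,\circ}$, which indicate whether instruction $t$ is $z_t=z_i\circ z_j$.

Each gate tests whether $U(y)>0$, for a program $U$ of polynomial length that
takes odd integer values on Boolean inputs. For a NAND gate, $U=1-2y_1y_2$. For
an oracle gate, $U=2z_s-1$, where
$$z_0=1,\qquad z_t=\sum_{i,j<t}\ \sum_{\circ\in\{+,-,\times\}}
y_{t,i,j,\circ}\,(z_i\circ z_j).$$
Let $r$ bound the lengths of these programs, and let $M=4^{2^r}$.

Suppose $\tilde y$ is within $1/(2M)$ of a gate's Boolean input $y$ in every
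coordinate. By Lemma \ref{lem:perturb}, $x=U(\tilde y)$ has the sign of $U(y)$,
and $1/2\le|x|\le M$. Whenever $A^{-2}\le|x|\le A^2$, the number $(x+1/x)/(2A)$
has the sign of $x$ and modulus in $[A^{-1},A]$. We apply this map with
$A=2^{2^r},2^{2^{r-1}},\dots,2$, which gives $1/2\le|x|\le2$.

We then apply $x\mapsto(x+1/x)/2$ a total of $r+2$ times. After the first
application, $0\le|x|-1\le1/4$. Each later one replaces this error by at most
its square, so the final error is at most $M^{-2}$. Hence $(1+x)/2$ is within
$1/(2M)$ of the gate's output.

Doing this for every gate gives a program with divisions, of polynomial length.
The final value of $x$ at the output gate is positive exactly when the machine
accepts.
\end{proof}

\subsection{One-Round Counts}

For comparison, we consider the rule of \cite{Nathan}, which has no transfers.
Here, a candidate belongs to some winning committee when fewer than $k$
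candidates have a strictly higher score.

\begin{thm}\label{thm:oneround}
For every fixed $p\in[1,\infty]$, deciding whether a candidate belongs to some
winning committee under one-round $k,p$-approval voting is in
$\mathsf{P}/\mathrm{poly}$. For $p=2$, it is polynomial-time Turing equivalent
to comparing two sums of square roots of positive rationals whose numerators and
denominators are written in unary.
\end{thm}

\begin{proof}
A difference of scores has the form $\sum_{j\le n}A_jj^{-1/p}$, with integers
$|A_j|\le m$. Its positivity is a threshold function of the binary digits of the
numbers $A_j+m$. As advice, we give short integer weights for this function, for
all $n$ and $m$ up to the input length.

When $p=2$, each score is a sum of terms $\sqrt{1/|b|}$, which gives one
reduction. For the other, let $k=1$ and create one candidate for each of the two
sums. Give each of them one singleton ballot. For a term $\sqrt{x/y}$, add $x$
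ballots of size $xy$. Each contains the relevant candidate and otherwise only
candidates who appear on no other ballot. Those extra candidates have score at
most $1$. So, the first candidate wins exactly when the first sum is at least
the second.
\end{proof}

The first half of this proof is the argument of Balaji and Datta \cite{BD} for
unary sums of square roots. No $\mathsf{P}/\mathrm{poly}$ bound is known for
$\Pos$.

\section{Arithmetic by Surplus Transfers}

\subsection{Preliminaries}

A ballot that helps to elect a candidate with score $S$ moves on with a weight
of the form $1-\tau/S$. It then adds that weight to another candidate's score.
We first study this operation apart from any election.

\begin{definition}
A \textbf{transfer network} has \textbf{nodes} arranged in layers $0,\dots,L$,
two \textbf{terminals} $c^+$ and $c^-$, and directed edges called
\textbf{wires}. Parallel wires are allowed. Layer $0$ consists of two nodes,
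$g^+$ and $g^-$. Each node in a layer $\ell\ge1$ receives eight wires from layer
$\ell-1$. Each terminal receives two wires from layer $L$.
\end{definition}

\begin{definition}
Real parameters $q,\tau,\beta_0,\dots,\beta_L$ are \textbf{admissible} if
$q\ge16$, $0<\tau\le q$, and every $\beta_\ell>q$. Given such parameters, we
define a \textbf{load} $S_g$ for each node as follows.
\begin{itemize}
\item $S_{g^-}=\beta_0$ and $S_{g^+}=\beta_0+1$.
\item Every wire leaving $g$ has \textbf{value} $1-\tau/S_g$.
\item The load of a node in layer $\ell\ge1$ is $\beta_\ell$ plus the values of
its incoming wires.
\end{itemize}
The \textbf{margin} $D$ is the total value entering $c^+$ minus the total value
entering $c^-$.
\end{definition}

By induction, all loads exceed $q$ and all wire values lie in $(0,1)$.

\subsection{Simulating a Program}

\begin{thm}\label{thm:network}
Given a program with no inputs and output $N\ne0$, we can construct in
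polynomial time a transfer network whose margin has the sign of $N$ for all
admissible parameters.
\end{thm}

A network has no subtraction or multiplication, and its loads quickly become
complicated fractions. We therefore store each number as a small difference
between two nearly equal weights. A second difference of $1/S$ multiplies two
numbers stored in this way, up to a factor that depends on $S$. We never need to
know this factor. It only has to be nearly constant across each layer, and an
initial run of squarings ensures that it is.

\begin{proof}
\emph{A layered program.} We first rewrite the program in layers. Layer $\ell$
holds integers $x_{\ell,0}=0$, $x_{\ell,1}=1$, and possibly further integers
$x_{\ell,2},x_{\ell,3},\dots$. For $j\ge1$, each is computed by an instruction
\begin{equation}\label{eq:instr}
x_{\ell+1,j}=(x_{\ell,i_1}-x_{\ell,i_2})(x_{\ell,i_3}-x_{\ell,i_4}).
\end{equation}
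For $j=1$, we always use $(i_1,i_2,i_3,i_4)=(1,0,1,0)$.

This form covers subtraction, multiplication, and copying, by $(x-y)(1-0)$,
$(x-0)(y-0)$, and $(x-0)(1-0)$. An addition takes two subtractions. We give each
operation its own layer and copy all earlier results forward. Suppose this takes
$d$ layers. Before them, we put layers $0,\dots,h$ holding only $0$ and $1$,
where $h=d+2$. So, $L=h+d$, and $N=x_{L,j^*}$ for some $j^*\ge1$.

\emph{The network.} A \textbf{rail} is a pair of nodes in one layer, with
repetition allowed. To feed a rail into a node or terminal, we add one wire from
each member of the pair. The value of the rail is the sum of the two wire
values. We assign two rails, $P_{\ell,j}$ and $Q_{\ell,j}$, to each
$x_{\ell,j}$. We let $D_{\ell,j}$ be the value of $P_{\ell,j}$ minus the value
of $Q_{\ell,j}$.

We start with $P_{0,1}=(g^+,g^+)$ and $Q_{0,1}=(g^-,g^-)$. In every layer, we
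set $P_{\ell,0}=Q_{\ell,0}=Q_{\ell,1}$, so that $D_{\ell,0}=0$. For the
instruction \eqref{eq:instr}, we form four pairs of rails,
\begin{align*}
U^+&=(P_{\ell,i_1},Q_{\ell,i_2}), & U^-&=(Q_{\ell,i_1},P_{\ell,i_2}),\\
V^+&=(P_{\ell,i_3},Q_{\ell,i_4}), & V^-&=(Q_{\ell,i_3},P_{\ell,i_4}).
\end{align*}
For each choice of signs $\sigma,\rho$, we create a new node $g_{\sigma\rho}$ in
layer $\ell+1$ and feed it the four rails in $U^\sigma$ and $V^\rho$. We then set
$$P_{\ell+1,j}=(g_{+-},g_{-+}),\qquad Q_{\ell+1,j}=(g_{++},g_{--}).$$
Finally, we feed $P_{L,j^*}$ into $c^+$ and $Q_{L,j^*}$ into $c^-$. Thus,
$D=D_{L,j^*}$. The construction takes polynomial time and does not involve the
parameters.

\emph{One instruction.} Fix admissible parameters. Let $S$ be the load of
$g_{--}$, and let
$$\xi=D_{\ell,i_1}-D_{\ell,i_2},\qquad \eta=D_{\ell,i_3}-D_{\ell,i_4}.$$
The loads of $g_{+-}$, $g_{-+}$, and $g_{++}$ are $S+\xi$, $S+\eta$, and
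$S+\xi+\eta$. So,
\begin{align}
D_{\ell+1,j}
&=\tau\left(\frac1S+\frac1{S+\xi+\eta}-\frac1{S+\xi}-\frac1{S+\eta}\right)
\notag\\
&=\tau\xi\eta\int_0^1\!\!\int_0^1\frac{2\,du\,dv}{(S+u\xi+v\eta)^3}
=\frac{2\tau}{T_{\ell+1,j}^3}\,\xi\eta,\label{eq:mult}
\end{align}
for some $T_{\ell+1,j}$ between the least and greatest of the four loads.

\emph{The loads in a layer are nearly equal.} We have
$D_{0,1}=2\tau/(\beta_0(\beta_0+1))\in(0,1/2]$. By \eqref{eq:mult},
$0<D_{\ell+1,1}\le D_{\ell,1}^2$. Hence
\begin{equation}\label{eq:small}
0<D_{\ell,1}\le2^{-2^\ell}\qquad\text{for all }\ell.
\end{equation}
Let $\Delta_\ell$ be the largest difference between the values of two of the
rails assigned in layer $\ell$, and let $\eps=2^{-2^h}$. The only rails assigned
in layer $h$ are $P_{h,1}$ and $Q_{h,1}$, so $\Delta_h\le\eps$.

Each load in layer $\ell+1$ is $\beta_{\ell+1}$ plus four rail values. So, any
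two of these loads differ by at most $4\Delta_\ell$. The function $1-\tau/S$ has
slope at most $1/q$ for $S\ge q$, which gives
$\Delta_{\ell+1}\le8\Delta_\ell/q\le\Delta_\ell$. Therefore, for $\ell\ge h$,
$$\left|\frac{T_{\ell+1,1}}{T_{\ell+1,j}}-1\right|\le\frac{4\eps}{q}
\le\frac{\eps}{4}.$$
Now let $y_{\ell,j}=D_{\ell,j}/D_{\ell,1}$. We divide \eqref{eq:mult} by its
instance for $j=1$. For $\ell\ge h$, this gives
\begin{equation}\label{eq:approx}
y_{\ell+1,j}=\theta\,(y_{\ell,i_1}-y_{\ell,i_2})(y_{\ell,i_3}-y_{\ell,i_4}),
\qquad|\theta-1|\le\eps.
\end{equation}
Here $\theta=(T_{\ell+1,1}/T_{\ell+1,j})^3$, and we used
$|(1+u)^3-1|\le4|u|$ for $|u|\le1/4$.

\emph{The accumulated error.} Let $M_0=1$ and $M_{t+1}=16M_t^2$, so that
$M_t=2^{2^{t+2}}/16$. We claim that for $0\le t\le d$ and all $j$,
$$|x_{h+t,j}|\le M_t,\qquad|y_{h+t,j}|\le M_t,\qquad
|y_{h+t,j}-x_{h+t,j}|\le\eps M_t.$$
For $t=0$ or $j=0$, the two numbers are equal and belong to $\{0,1\}$. For the
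inductive step, let $X$ and $Y$ be the products of differences in
\eqref{eq:instr} and \eqref{eq:approx}. Then $|X|,|Y|\le4M_t^2$ and
$|Y-X|\le8\eps M_t^2$. It follows that $|\theta Y|\le8M_t^2$ and
$|\theta Y-X|\le12\eps M_t^2$, which proves the claim.

Since $h=d+2$, we get $|y_{L,j^*}-N|\le\eps M_d=1/16$. As $N$ is a nonzero
integer and $D_{L,1}>0$, the margin $D=y_{L,j^*}D_{L,1}$ has the sign of $N$.
\end{proof}

Two ingredients of this proof have precedents. Representing an integer as the
difference of two monotone computations is used in the hardness results of
\cite{TV} and \cite{EY}. Recovering a product from a second-order term at a
doubly exponentially small scale is used for continuous constraint satisfaction
in \cite{MS}. Here, the comparison with the stored constant $1$ in
\eqref{eq:approx} makes the construction independent of $\tau$ and the
$\beta_\ell$. This is what allows one network to serve every $p$ and every rule.

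\section{Hardness of Exact Counts}

By Lemma \ref{lem:manyone}, it is enough to reduce from $\Pos$. Replacing the
output $N$ by $2N-1$, we may assume that it is nonzero. We take the network from
Theorem \ref{thm:network}. For each rule, we will build an election of
polynomial size in which $c^+$ wins if and only if $D>0$.

Let $G\ge2$ be the number of nodes, and list them as $g_1,\dots,g_G$ in order of
layer. There are at most $F=8G+4$ wires. The nodes and terminals will be
candidates, and each wire will be a voter. In the first two subsections, we
choose an integer $q$ and set
$$k=G+1,\qquad m=Gq+\mu,$$
where $\mu$ is $q$, $2q-1$, or $2q$ for the Hare, Droop, or exact Droop quota,
respectively. In each case, the quota equals $q$.

\subsection{Transferable $k,p$-Approval Voting}

\begin{proof}[Proof of hardness in Theorem \ref{thm:main}(a)]
We add one more candidate, $z$. Writing $\ell(g)$ for the layer of $g$, let
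$$e=1+\sum_g\bigl(F+9(L-\ell(g))\bigr),\qquad q=4e,\qquad
r=\left\lfloor\frac{\mu-e}{2}\right\rfloor.$$
The ballots are:
\begin{itemize}
\item for each node $g$, $q+9(L-\ell(g))$ ballots $\{g\}$, with one more if
$g=g^+$;
\item for each node $g$, exactly $F$ ballots of size two, namely one ballot
$\{g,c\}$ for each wire from $g$ to $c$, with the rest equal to $\{g,z\}$;
\item $r$ ballots $\{c^+\}$ and $r$ ballots $\{c^-\}$; and
\item one ballot $\{z\}$ if $\mu-e$ is odd.
\end{itemize}
The first two items contribute $Gq+e$ ballots, so there are $m$ in all.
Throughout the count,
$$s(z)\le GF+1\le e<r\le s(c^\pm)\le r+2<q.$$
Let $\lambda=2^{-1/p}$. We use the admissible parameters
$$\tau=\lambda q,\qquad\beta_\ell=q+9(L-\ell)+\lambda F.$$

We claim that the count begins by electing the nodes layer by layer, each with
score equal to its load. Suppose this has happened for the layers before $\ell$
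and for some, but not all, of layer $\ell$. Let $g$ be a remaining node in layer
$\ell$. Its own $F$ ballots of size two still have weight $1$ and two remaining
candidates, so they contribute $\lambda F$. A ballot for a wire from $g'$ to $g$
now contains only $g$, and its weight is $1-\lambda q/S_{g'}$. Thus,
$s(g)=S_g\ge\beta_\ell>q$.

On the other hand, a node in a later layer $\ell'$ has score at most
$\beta_{\ell'}+8<\beta_\ell$. Step 1 does not apply, since there are two more
remaining candidates than vacant seats. So, the next candidate elected is in
layer $\ell$, however ties are broken. This proves the claim.

One seat is now left, and $s(c^+)-s(c^-)=D\ne0$. The transferable count
eliminates $z$, which does not affect these two scores. It then eliminates the
lower terminal and elects the other. The Enestr\"om--Phragm\'en method elects
the higher terminal directly. Either way, $c^+$ wins if and only if $D>0$.
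\end{proof}

Note that the election does not depend on $p$.

\subsection{STV and Meek's Method}

With rankings, we use eliminations to bring the nodes to the quota one at a time.

\begin{proof}[Proof of hardness in Theorem \ref{thm:main}(b) and (d)]
We add candidates $z$ and $t_1,\dots,t_G$. Let $q=100G$ and
$r=\lfloor3\mu/10\rfloor$. We give the beginning of each ranking, and the rest
is arbitrary. The ballots are:
\begin{itemize}
\item for each $i$, $10+i$ ballots $t_i\succ g_i\succ z$;
\item for each $i$, $q-9-i$ ballots beginning with $g_i$, with one more if
$g_i=g^+$, of which one reads $g_i\succ c\succ z$ for each wire from $g_i$ to
$c$, and the rest read $g_i\succ z$;
\item $r$ ballots $c^+\succ c^-\succ z$ and $r$ ballots $c^-\succ c^+\succ z$;
and
\item $\mu-2r-G-1$ ballots beginning with $z$.
\end{itemize}
There are enough ballots for the wires because $q-9-G\ge F$, and the total is
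$m$. We use the admissible parameters $\tau=q$ and $\beta_\ell=q+1$. Every load
is then at most $q+9$.

We claim that STV eliminates $t_1$, elects $g_1$ with score $S_{g_1}$,
eliminates $t_2$, elects $g_2$ with score $S_{g_2}$, and so on. As long as the
count follows this pattern, we have the following bounds.
\begin{itemize}
\item Each remaining $t_j$ has score $10+j$.
\item While $t_j$ remains, $10+G<q-9-j\le s(g_j)\le q-1-j$.
\item The terminals satisfy $10+G<r\le s(c^\pm)\le r+2<q$.
\item Each elected node passes on a total weight of at most $9$. Since
$100G\le\mu\le2q$,
$$r+2<\mu-2r-G-1\le s(z)\le\tfrac25\mu+8G+1<\tfrac12\mu-2<q.$$
\end{itemize}
So, after $g_1,\dots,g_{i-1}$ are elected, nobody has a quota and $t_i$ is the
unique lowest candidate. Eliminating $t_i$ raises the score of $g_i$ to
$S_{g_i}>q$, because the sources of all its incoming wires have been elected. It
is the only candidate with a quota, and the claim follows.

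Now only $c^+$, $c^-$, and $z$ remain, with $s(c^+)-s(c^-)=D$. By the same
bounds, the lower terminal is eliminated. The other then has at least
$2r>\mu/2$ votes. Candidate $z$ gains at most $2$ and so has fewer than $\mu/2$.
The surviving terminal takes the last seat, either by reaching the quota or
after $z$ is eliminated. This proves (b).

For (d), we use the same election with $\mu=2q$. While $z$ remains, no weight
travels past $z$ on any ballot. In the pattern above, a node $g_i$ is elected
only after $t_i$ is eliminated and the sources of its wires are elected. Write
$\kappa$ for the keep factors. From then on, the weight arriving at $g_i$ is
$q+1$ (or $q+2$ if $g_i=g^+$), plus $1-\kappa_{g'}$ for each wire from a node
$g'$ to $g_i$. The equations for the keep factors are therefore triangular, and
their unique solution is $\kappa_g=q/S_g$. By induction on the rounds, Meek's
method has the same scores and makes the same decisions as STV. In the last
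round, the surviving terminal has more than $\mu/2=q$ votes, so it is elected
while $z$ still remains.
\end{proof}

\subsection{The Expanding Approvals Rule}

This rule compares support only with the quota, so we cannot compare the two
terminals directly. Instead, we subtract by using the fact that the total weight
is known.

\begin{proof}[Proof of hardness in Theorem \ref{thm:main}(c)]
Let $q=100G$, $\tau=q$, and $\beta_\ell=q+1$. We form a group of $(G+2)q$
voters. We assign $q+1$ of them to each node, with one more for $g^+$, and leave
the rest unassigned. Each wire is represented by a different voter assigned to
its source. The electorate consists of two copies of this group. We set $k=G+2$,
so the Hare quota is $2q$.

The rankings are as follows.
\begin{itemize}
\item In both copies, $g_i$ is in position $i$ for the voters assigned to $g_i$
and for the voters representing wires into $g_i$.
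\item Candidate $c^+$ is in position $G+1$ for all voters of the first copy
except the two representing wires into $c^-$. It is also in that position for
the two voters of the second copy representing wires into $c^+$.
\item Everyone places new candidates $z$ and $z'$ in positions $G+2$ and $G+3$.
\item Every other position up to $G+1$ is filled by a new candidate, a different
one for each voter and position. The positions after $G+3$ are arbitrary.
\end{itemize}
Up to stage $G+3$, each filler candidate has support at most $1$. By induction,
stage $i\le G$ elects only $g_i$, with support $2S_{g_i}$, and multiplies its
supporters' weights by $1-q/S_{g_i}$. This removes weight $q$ from each copy.

After $G$ stages, each copy has total weight $2q$. The support of $c^+$ in stage
$G+1$ is therefore $2q+D$. If $D>0$, then $c^+$ is elected. If $D<0$, then its
support stays below the quota through stage $G+3$. In that case, $z$ is elected
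with support $4q$, and $z'$ takes the last seat with support $2q$.
\end{proof}

Together with Theorem \ref{thm:upper}, this completes the proof of Theorem
\ref{thm:main}.

\subsection{Consequences}

\begin{corollary}
Consider any rule in Theorem \ref{thm:main}, under the assumptions stated there.
\begin{enumerate}
\item If \Win{} is in $\mathsf{P}$, then so are $\Pos$ and the sum of square
roots problem.
\item If \Win{} is in $\mathsf{NP}$, then
$\PPos\subseteq\mathsf{NP}\cap\mathsf{coNP}$, and the exact Euclidean traveling
salesman problem is in $\mathsf{NP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\mathsf{P}$ and $\mathsf{NP}$ are closed under many-one reductions. The
class $\PPos$ is closed under complement and contains the sum of square roots
problem. For the last claim, we guess a tour together with a certificate that
its length is within the given bound.
\end{proof}

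There is also conditional evidence that no efficient algorithm exists.
B\"urgisser and Jindal \cite{BJ} show that if their unproved ``constructive
univariate radical conjecture'' holds, then $\Pos\in\mathsf{BPP}$ implies
$\mathsf{NP}\subseteq\mathsf{BPP}$. By Theorem \ref{thm:main}, the same is true
with \Win{} in place of $\Pos$.

For a count that writes out its fractions, we get an unconditional bound.

\begin{corollary}
For every $h\ge1$, there is an STV election with $k=4h+3$ seats, $O(k)$
candidates, and $O(k^2)$ voters in which the elimination that decides the last
seat has a positive margin of at most $2^{-2^h}$. Some score in the exact count
has a denominator with at least $2^{h-1}$ binary digits.
\end{corollary}

\begin{proof}
Use only layers $0,\dots,h$ of the network in Theorem \ref{thm:network}, with
$j^*=1$. Then $G=4h+2$, and \eqref{eq:small} bounds the margin in the election
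of section 5.2. Two distinct fractions differ by at least the reciprocal of the
product of their denominators, which gives the second claim.
\end{proof}

\section{Conclusion}

One-round $k,p$-approval voting has polynomial-size circuits for every $p$. Once
surpluses are transferred exactly, a single election can encode any
polynomial-time computation with unit-cost arithmetic, whichever $p$ we choose.
The cause is the factor $1-\tau/S$, which these rules share with STV.

The theorem concerns exact rules in the worst case, and our elections are
decided by extremely small margins. A Gregory count that rounds every transfer
to a fixed number of digits runs in polynomial time. Our result says that such
rounding is part of the definition of the rule. Unless $\Pos\in\mathsf{P}$, no
polynomial-time procedure, with or without rounding, always returns the exact
winners.

Several questions remain. We have not proved a matching upper bound for Meek's
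method, where surpluses can circulate among elected candidates, or for
irrational $p$. We have treated the expanding approvals rule only with the Hare
quota. Finally, we have not settled whether one-round $k,2$-approval voting is
in $\mathsf{P}$. By Theorem \ref{thm:oneround}, this is equivalent to a unary
version of the sum of square roots problem.

\end{document}
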